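\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathbb U}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\cU}{\mathcal U}
\newcommand{\es}{\eta^\star}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Heritability estimation in case-control studies with arbitrary genetic effects: confidence intervals and optimal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The heritability of a disease is the share of the variance of an unobserved liability that is due to genetic markers. In case-control studies it is commonly estimated by PCGC regression. Bonnet proved this method consistent when the genetic effects are Gaussian, the $N$ markers are independent, and $N$ is proportional to the sample size $n$. We construct a corrected estimator which is asymptotically normal, with an estimable variance, for arbitrary effects and for all $N=o(n^2)$. The markers may be dependent within blocks of growing size, whose distribution in the population is assumed known. The error is of order $\sqrt{n+N}/n$, and we prove that this rate is optimal. For PCGC itself we prove a central limit theorem with an explicit bias, which shows that it is inconsistent for some sparse effects. Finally, in Bonnet's original model, we obtain a rate of convergence and show that $N=o(n^2)$ is the exact condition for consistency.
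\end{abstract}

\section{Introduction}

Heritability measures how much of the variability of a trait is attributable to the genotype. For a disease it is defined on the scale of the liability, an unobserved continuous variable which exceeds a threshold exactly for affected individuals \citep{falconer}. Three features of the data make it hard to estimate: the number $N$ of markers is large compared with the sample size $n$, the outcome is binary, and patients are deliberately over-represented.

For quantitative traits only the first difficulty arises, and the theory is well developed. \citet{bgl} proved a central limit theorem for the maximum likelihood estimator in the linear mixed model. With fixed effects and a known covariance matrix of the markers, the moment estimator of \citet{dicker} has an error of order
\[
r_n=\frac{\sqrt{n+N}}{n},
\]
which cannot be improved without sparsity \citep{vg}.

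For diseases, \citet{golan} introduced the phenotype correlation--genotype correlation (PCGC) regression, a moment method which accounts for the selection of cases; see also \citet{wfr}. Its theoretical justification is due to \citet{bonnet}. Her Theorem~1 states that PCGC is consistent if the effects are independent Gaussian variables, the markers are independent, and $n/N$ has a finite positive limit. She left four questions open: confidence intervals, non-Gaussian effects, sparse effects and dependent markers.

The closest later results concern binary regression without selection. \citet{kv} estimate the signal strength of a logistic model from about $\sqrt N$ observations, for isotropic Gaussian covariates. \citet{clm} prove asymptotic normality of moment estimators in generalized linear models with Gaussian covariates and $N$ proportional to $n$. They also obtain the rate $n^{-1/2}$ for non-Gaussian covariates, under a condition which forces all the coefficients to be small. In all these results the genetic value is exactly or asymptotically Gaussian. Genotypes are discrete, so this property fails as soon as one variant has a non-negligible effect.

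We address the four questions together, without requiring the genetic value to be close to Gaussian.
\begin{itemize}
\item We construct an estimator which is asymptotically normal at the rate $r_n$, uniformly over the effects, for all $N=o(n^2)$, and we estimate its variance (Theorem~\ref{th:main}). Markers may be dependent within blocks of size $o(\sqrt{n+N})$. The estimator uses the population distribution of each block. For independent markers coded $0,1,2$, this distribution is determined by the means and variances that serve to standardize them.
\item The rate $r_n$ and the condition $N=o(n^2)$ are optimal, for each admissible distribution of the genotypes (Theorem~\ref{th:lower}).
\item PCGC satisfies a central limit theorem with an explicit bias. It can be inconsistent, and when all effects are small our correction leaves its asymptotic variance unchanged (Theorem~\ref{th:pcgc}).
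\item In the model of \citet{bonnet}, her theorem holds with a rate, for non-Gaussian effects, and over the whole range of dimensions in which consistency is possible (Theorem~\ref{th:orig}).
\end{itemize}
The bias found here comes from the threshold and occurs with independent markers. It differs from the bias due to misspecified effect variances under linkage disequilibrium, which is studied by \citet{gal}.

Several tools are borrowed. A threshold function is determined by its moments of order at most one \citep{chow}, and \citet{mors} test such functions through the norm of these moments, treating large and small coefficients separately. Expanding a functional around a pilot estimate and estimating the Taylor polynomial by $U$-statistics is a known method of bias reduction \citep{robins,zlz,kl}. For a general smooth function on $\R^N$, it needs a pilot that is consistent in Euclidean norm, which is not available when $N\ge n$. The new ingredient is Lemma~\ref{lem:flat}. It shows that heritability depends on the moments only through their norm and through two functions which are flat to second order wherever a block of moments vanishes. A pilot which is accurate block by block is then enough.

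Sections~\ref{sec:model} and~\ref{sec:est} introduce the model and the estimators. Section~\ref{sec:main} contains the main theorem and the lower bound, and Section~\ref{sec:pcgc} the results on PCGC. A discussion follows in Section~\ref{sec:disc}. The proofs occupy Section~\ref{sec:proofs} and the Appendix.

\section{Model and definitions}\label{sec:model}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms of a matrix or multilinear map. The standard Gaussian density and distribution function are $\phi$ and $\Phi$.

\subsection{Liability model}

The genotype of an individual is a vector $Z\in\R^N$ made of independent blocks $Z_1,\dots,Z_L$ of dimensions $d_1,\dots,d_L$. Let $d=\max_kd_k$. Each block has been centered and multiplied by the inverse square root of its population covariance matrix, so that $\E Z=0$ and $\Var Z=I$. This only reparametrizes the effects, and for $d=1$ it is the usual standardization. The indices $k,k'$ label the blocks of any vector of $\R^N$, while $i,j$ label individuals.

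Given a vector of effects $u\in\R^N$ with $|u|<1$, the liability and the disease status are
\begin{equation}\label{eq:model}
\ell=u\cdot Z+e,\qquad Y=\mathbf 1_{\{\ell>t_u\}},
\end{equation}
where $e\sim\mathcal N(0,1-|u|^2)$ is independent of $Z$. The threshold $t_u$ is such that $\PP(Y=1)$ equals the known prevalence $K\in(0,1)$. In general it is unknown and differs from $t=\Phi^{-1}(1-K)$. Since $\Var\ell=1$, the heritability is
\[
\es=|u|^2 .
\]
We fix $0<\eta_0<\eta_1<1$ and let $u$ range over $\cU=\{u:\eta_0\le|u|^2\le\eta_1\}$. Random effects are covered by conditioning on them.

\subsection{Case-control study}

Individuals are selected according to their status, in such a way that a selected individual is a case with a known probability $P\in(0,1)$. We thus observe independent pairs $(Z_i,Y_i)$, $1\le i\le n$, whose law has density
\[
\pi(Y)=\frac PK\,Y+\frac{1-P}{1-K}\,(1-Y)
\]
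with respect to the population law. Expectation under this law is denoted by $\E_s$. Put
\[
W_i=\frac{Y_i-P}{\sqrt{P(1-P)}},\qquad \omega=\frac{K^2(1-K)^2}{P(1-P)},\qquad \xi_i=\sqrt\omega\,W_iZ_i,\qquad \mu=\E[YZ].
\]
As $\E[Z\mid Y=1]=\mu/K$ and $\E[Z\mid Y=0]=-\mu/(1-K)$, we have $\E_s\xi_i=\mu$. We set $\zeta_i=\xi_i-\mu$ and $V=\E_s[\zeta_i\zeta_i^\top]$. Note that $|\mu|\le1$.

\section{Heritability estimator}\label{sec:est}

\subsection{Method of \citet{golan}}

With $G_{ij}=Z_i\cdot Z_j/N$ and $c=\phi(t)^2/\omega$, the PCGC estimator, before truncation to $[0,1]$, is
\begin{equation}\label{eq:pcgc}
\hat\eta_{\rm P}=\frac{\sum_{i\ne j}W_iW_jG_{ij}}{c\sum_{i\ne j}G_{ij}^2}
=\frac{1}{\phi(t)^2\,\Gamma}\cdot\frac{\sum_{i\ne j}\xi_i\cdot\xi_j}{n(n-1)},
\qquad \Gamma=\frac{N\sum_{i\ne j}G_{ij}^2}{n(n-1)}.
\end{equation}
The factor $\Gamma$ is close to $1$, so PCGC estimates $|\mu|^2/\phi(t)^2$. This equals $\es$ when $Z$ is Gaussian, but not in general.

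\subsection{Corrected method}

We start from an exact relation between $\mu$ and $\es$. For $\beta=(\alpha,\theta)\in\R\times\R^N$ and $\bar Z=(1,Z)$, let
\[
M(\beta)=\E[\bar Z\,\Phi(\beta\cdot\bar Z)].
\]
This map depends only on the law of the genotypes, and it is a diffeomorphism onto an open set (Proposition~\ref{prop:map}). On the open set $\cM=\{\nu\in\R^N:(K,\nu)\in M(\R^{N+1})\}$ define
\[
\beta(\nu)=(\alpha(\nu),\theta(\nu))=M^{-1}(K,\nu),\qquad D(\nu)=\E\,\phi(\beta(\nu)\cdot\bar Z),
\]
\[
a(\nu)=\frac1{D(\nu)^2\,(1+|\theta(\nu)|^2)},\qquad b(\nu)=D(\nu)^2+|\nu|^2 .
\]
In Model \eqref{eq:model} we have $\beta(\mu)=(-t_u,u)/\sqrt{1-\es}$. Hence $\es=H(\mu)$, where
\begin{equation}\label{eq:H}
H(\nu)=\frac{|\theta(\nu)|^2}{1+|\theta(\nu)|^2}=1-a(\nu)\bigl(b(\nu)-|\nu|^2\bigr).
\end{equation}
PCGC amounts to replacing $a(\mu)$ and $b(\mu)$ by $a(0)=\phi(t)^{-2}$ and $b(0)=\phi(t)^2$. We estimate them instead.

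\paragraph{Pilot.} Let
\[
\delta_n=\Bigl(\frac{d+\log n}{\sqrt{n+N}}\Bigr)^{1/3},\qquad n_0=\lceil n\delta_n\rceil,\qquad m=n-n_0,\qquad \tau=\sqrt{\delta_nr_n}.
\]
Let $\bar\mu$ be the mean of the last $n_0$ vectors $\xi_i$, and threshold it block by block:
\[
\tilde\mu_k=(1-\tau/|\bar\mu_k|)_+\,\bar\mu_k .
\]
If $\tilde\mu\notin\cM$, an event whose probability will tend to $0$, the estimators below are given arbitrary values.

\paragraph{Estimator.} Let $\U_p$ denote the average over $p$-tuples of distinct indices in $\{1,\dots,m\}$, and $\nabla_k^p$ the $p$th derivative with respect to block $k$. For $F\in\{a,b\}$, put
\[
\hat F=F(\tilde\mu)+\sum_{k=1}^L\sum_{p=1}^3\frac1{p!}\,\U_p\Bigl(\nabla_k^pF(\tilde\mu)\bigl[\xi_{i_1,k}-\tilde\mu_k,\dots,\xi_{i_p,k}-\tilde\mu_k\bigr]\Bigr).
\]
With $\hat Q=\U_2(\xi_i\cdot\xi_j)$, our estimator is
\begin{equation}\label{eq:est}
\hat\eta=1-\hat a\,(\hat b-\hat Q).
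\end{equation}

\paragraph{Standard error.} The asymptotic variance will be
\begin{equation}\label{eq:sigma}
\sigma_n^2=\frac{g^\top Vg}{n}+\frac{2a(\mu)^2\omega^2N}{n^2},
\end{equation}
where $g=\nabla H(\mu)=2a(\mu)\mu-a(\mu)\nabla b(\mu)-(b(\mu)-|\mu|^2)\nabla a(\mu)$. To estimate it, take three disjoint groups of $\lfloor m/3\rfloor$ individuals among the first $m$. Let $\bar\xi^{(1)},\bar\xi^{(2)}$ be the means of the $\xi_i$ in the first two groups, and $\hat V$ their empirical covariance matrix in the third. Set
\[
\hat g^{(q)}=2\hat a\,\bar\xi^{(q)}-\hat a\nabla b(\tilde\mu)-(\hat b-\hat Q)\nabla a(\tilde\mu),\qquad
\hat\sigma_n^2=\frac{(\hat g^{(1)\top}\hat V\hat g^{(2)})_+}{n}+\frac{2\hat a^2\omega^2N}{n^2}.
\]

\section{Asymptotic normality and optimality of the estimator $\hat\eta$}\label{sec:main}

Limits are taken as $n\to\infty$. The number $N$, the law of $Z$ and the vector $u$ may depend on $n$. The letter $C$ denotes positive constants which, unless stated otherwise, depend only on the fixed numbers $K,P,\eta_0,\eta_1$ and on $\kappa$ below.

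\begin{assumption}\label{A1}
There is a constant $\kappa$ such that $\E\exp(v\cdot Z_k)\le\exp(\kappa^2|v|^2/2)$ for all $k$ and $v\in\R^{d_k}$.
\end{assumption}

\begin{assumption}\label{A2}
$d=o(\sqrt{n+N})$.
\end{assumption}

Both hold, with $d=1$, under Assumptions 1 and 2 of \citet{bonnet}. They also hold for bounded genotypes in blocks of bounded size, if the eigenvalues of the block covariance matrices are bounded away from $0$.

\begin{theorem}\label{th:main}
Suppose that Assumptions \ref{A1} and \ref{A2} hold and that $N=o(n^2)$. For every sequence of effects $u\in\cU$, we have $r_n/C\le\sigma_n\le Cr_n$,
\[
\frac{\hat\eta-\es}{\sigma_n}\xrightarrow{\ d\ }\mathcal N(0,1)\qquad\text{and}\qquad\frac{\hat\sigma_n}{\sigma_n}\xrightarrow{\ p\ }1 .
\]
Consequently, for every $z>0$,
\[
\sup_{u\in\cU}\bigl|\PP_u(|\hat\eta-\es|\le z\hat\sigma_n)-(2\Phi(z)-1)\bigr|\longrightarrow0 .
\]
\end{theorem}

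We deduce the theorem from five lemmas, stated under its hypotheses. Write $\bar\zeta=m^{-1}\sum_{i\le m}\zeta_i$ and $U=\U_2(\zeta_i\cdot\zeta_j)$.

\begin{lemma}\label{lem:flat}
Let $F\in\{a,b\}$. If $\nu\in\cM$ and $\nu_k=0$, then $\nabla_kF(\nu)=0$ and $\nabla_k^2F(\nu)=0$.
\end{lemma}

\begin{lemma}\label{lem:pilot}
With probability tending to $1$, $\tilde\mu$ belongs to
\[
\cB_\tau=\{\nu\in\R^N:\ |\nu_k|\le|\mu_k|\text{ and }|\nu_k-\mu_k|\le2\tau\text{ for all }k\}.
\]
\end{lemma}

\begin{lemma}\label{lem:lin}
For $F\in\{a,b\}$, we have $\hat F=F(\mu)+\nabla F(\mu)\cdot\bar\zeta+o_p(r_n)$.
\end{lemma}

\begin{lemma}\label{lem:clt}
Let $g_0\in\R^N$ and $a_0\in\R$ be deterministic, with $|g_0|$ and $a_0$ in $[1/C,C]$. Let $s^2=g_0^\top Vg_0/n+2a_0^2\omega^2N/n^2$. Then $s\asymp r_n$ and $(g_0\cdot\bar\zeta+a_0U)/s\to\mathcal N(0,1)$ in law. The same holds with $m=n$.
\end{lemma}

\begin{lemma}\label{lem:var}
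$\hat\sigma_n^2=\sigma_n^2+o_p(r_n^2)$.
\end{lemma}

We show in Section~\ref{sec:prelim} that $a$, $b$ and their gradients are bounded at $\mu$, that $V$ is bounded, and that $a(\mu)$ and $|g|$ lie in $[1/C,C]$. Since $\hat Q=|\mu|^2+2\mu\cdot\bar\zeta+U$, the errors of $\hat a$, $\hat b$ and $\hat Q$ are all $O_p(r_n)$, and $r_n\to0$. Expanding the product in \eqref{eq:est} with Lemma~\ref{lem:lin} gives
\[
\hat\eta-\es=g\cdot\bar\zeta+a(\mu)U+o_p(r_n).
\]
Lemmas \ref{lem:clt} and \ref{lem:var} then give the two limits. They hold along every sequence of effects, which yields the uniform statement. The lemmas are proved in Section~\ref{sec:lemmas}.

The next result shows that the rate cannot be improved, even though the law of $Z$ is known.

\begin{theorem}\label{th:lower}
Under Assumptions \ref{A1} and \ref{A2}, there is a constant $c_0>0$ such that, for $n$ large enough and every estimator $\check\eta$,
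\[
\sup_{u\in\cU}\PP_u\bigl(|\check\eta-\es|\ge c_0\min(1,r_n)\bigr)\ge\frac14 .
\]
In particular, a uniformly consistent estimator exists if and only if $N=o(n^2)$.
\end{theorem}

\section{Bias and rate of convergence of the PCGC estimator}\label{sec:pcgc}

In this section the markers are independent, that is, $d=1$.

\subsection{Central limit theorem}

Let $\gamma_k=\E Z_k^3$ be the skewness of marker $k$.

\begin{theorem}\label{th:pcgc}
Suppose that Assumption \ref{A1} holds, $N\to\infty$, $N=o(n^2)$ and $u\in\cU$. There are deterministic sequences $B_n$ and $s_n\asymp r_n$ such that $(\hat\eta_{\rm P}-\es-B_n)/s_n\to\mathcal N(0,1)$ in law, and
\begin{equation}\label{eq:bias}
B_n=t\Bigl(1-\frac{2\es}3\Bigr)\sum_k\gamma_ku_k^3-\frac{2\es\phi(t)(P-K)}{K(1-K)N}\sum_k\gamma_ku_k+O\Bigl(\sum_ku_k^4\Bigr).
\end{equation}
If moreover $\max_k|u_k|\to0$, then both $s_n^2$ and $\sigma_n^2$ are asymptotically equivalent to
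\begin{equation}\label{eq:v}
v_n(\es)=\frac{2N}{c^2n^2}+\frac{4\es}{cn}\Bigl(1-c\es+\es t\phi(t)\frac{1-K-P}{K(1-K)}\Bigr).
\end{equation}
\end{theorem}

Two examples show the role of the bias. If the direction of $u$ is that of a standard Gaussian vector, each term of \eqref{eq:bias} is $O_p(1/N)$. The interval $\hat\eta_{\rm P}\pm z\,v_n(\hat\eta_{\rm P})^{1/2}$ for $|u|^2$ then has asymptotic level $2\Phi(z)-1$ whenever $\sqrt n\ll N\ll n^2$.

Suppose instead that $K\ne1/2$ and that there are $q=o(N)$ causal markers, each with effect $\sqrt{\es/q}$ and skewness $\gamma\neq0$. Then
\[
B_n=t(1-2\es/3)\,\gamma\,(\es)^{3/2}q^{-1/2}+O(1/q+\sqrt q/N).
\]
PCGC is therefore inconsistent for every fixed, sufficiently large $q$. When $q\to\infty$, its bias dominates its standard error as long as $q=o(r_n^{-2})$. Theorem~\ref{th:main} applies in all these cases.

\subsection{The model of \citet{bonnet}}

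Bonnet standardizes the genotypes in a finite population and uses random effects. In this subsection, $n$ is the size of that population before selection. The $n\times N$ matrix $A$ has independent entries, identically distributed within each column. The matrix $Z$ is obtained by centering and scaling each column of $A$ with its empirical mean and standard deviation; a constant column is set to $0$. The matrix $X$ is obtained in the same way from the true means and standard deviations.

The liabilities are $\ell=Zu+e$ with $e\sim\mathcal N(0,(1-\es)I)$, and $Y_i=\mathbf 1_{\{\ell_i>t\}}$. Here $\es\in[0,1)$ is fixed, and $A,u,e$ are independent. All cases are selected, and controls are selected independently with probability $K(1-P)/(P(1-K))$, where $P\ge K$. Let $\epsilon_i$ be the indicator of selection. Her estimator $\hat\eta^{(1)}$ is the first ratio in \eqref{eq:pcgc}, with both sums taken over pairs of selected individuals, truncated to $[0,1]$.

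\begin{theorem}\label{th:orig}
Suppose that the rows of $X$ satisfy Assumption \ref{A1} and that $n,N\to\infty$. Let the $u_k$ be independent and centered, with variance $\es/N$ and $\E u_k^4\le C/N^2$.
\begin{enumerate}
\item If $N=o(n^2)$, then $\hat\eta^{(1)}=\es+O_p\bigl(\sqrt N/n+1/\sqrt N\bigr)$.
\item If $N/n^2\not\to0$ and the effects are Gaussian, no estimator is consistent at two distinct values of $\es$.
\end{enumerate}
\end{theorem}

For Gaussian effects and $N$ proportional to $n$, this replaces the $o_p(1)$ of Bonnet's theorem by $O_p(n^{-1/2})$.

\section{Discussion}\label{sec:disc}

Discrete genotypes, a binary outcome and the selection of cases do not change the rate at which heritability can be estimated. It is the rate of the Gaussian linear model, whatever the effects. Reaching it requires a correction of PCGC, which costs nothing in asymptotic variance when the markers are independent and all effects are small.

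Theorem~\ref{th:main} assumes that the prevalence is fixed and known, and that the population law of each block is known. The error made by estimating these laws from a reference panel is not included. The normality of the environmental effect is used in an essential way in Lemma~\ref{lem:flat}. We prove that the rate is optimal, but not the constant in the variance, and we have not studied the finite-sample behaviour of the estimator.

\section{Proofs}\label{sec:proofs}

\subsection{Properties of $M$ and of $\xi$}\label{sec:prelim}

Let $J(\beta)=\E[\bar Z\bar Z^\top\phi(\beta\cdot\bar Z)]$ be the Jacobian matrix of $M$, and let $\cM_R=\{\nu\in\cM:|\theta(\nu)|\le R\}$. The next two propositions are proved in the Appendix.

\begin{prop}\label{prop:map}
The map $M$ is a smooth diffeomorphism onto an open set, and $J\preceq I$. For each $R>0$ there are $C,r_0>0$, depending only on $R,K,\kappa$, with the following properties.
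\begin{enumerate}
\item[(1)] $J(\beta)\succeq I/C$ for $|\beta|\le R$.
\item[(2)] $\cM_R$ is compact. On $\cM_R$ we have $a\ge1/C$, and $\beta,a,b$ and their derivatives of order at most $6$ have norm at most $C$.
\item[(3)] Every point within distance $r_0$ of $\cM_R$ belongs to $\cM_{R+1}$.
\end{enumerate}
\end{prop}

From now on $R$ is defined by $R^2/(1+R^2)=(1+\eta_1)/2$, so that $\mu\in\cM_R$. For $u\in\cU$, the vector $\theta=\theta(\mu)$ has norm in $[1/C,C]$. So does $g=2(1+|\theta|^2)^{-2}(\nabla\theta)\theta$, because $\nabla\theta$ is a principal submatrix of $J^{-1}$. Also $|\mu|\ge1/C$: with $\beta=\beta(\mu)$ and $\beta_0=(-t,0)$,
\[
\mu\cdot\theta=(M(\beta)-M(\beta_0))\cdot(\beta-\beta_0)\ge|\theta|^2/C .
\]

\begin{prop}\label{prop:mom}
For $|u|^2\le\eta_1$:
\begin{enumerate}
\item[(1)] $\E_s\exp(v\cdot\zeta_1)\le\exp(C|v|^2)$ for all $v$, and $I/C\preceq V\preceq CI$.
\item[(2)] $\Var(Z^\top AZ)\le Cd\|A\|_F^2$ for every symmetric matrix $A$.
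\item[(3)] $\|\E[wZZ^\top]-\E[w]I\|_F\le C\sqrt d$ for every random variable $w$ with $|w|\le1$.
\item[(4)] $|\tr V^2-\omega^2N|\le C\sqrt{Nd}$.
\end{enumerate}
\end{prop}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:lemmas}

Assumption~\ref{A2} gives $\delta_n\to0$. Hence $m/n\to1$ and $\tau^2=o(r_n)$.

\subsubsection{Proof of Lemma \ref{lem:flat}}

The function $\Psi(x)=x\Phi(x)+\phi(x)$ has derivative $\Phi$, and $D=\E\Psi(\beta\cdot\bar Z)-\beta\cdot M(\beta)$. Differentiating this identity along $M(\beta)=(K,\nu)$ gives
\begin{equation}\label{eq:gradD}
\nabla D(\nu)=-\theta(\nu).
\end{equation}

Suppose that $\nu_k=0$, and let $\lambda=\beta\cdot\bar Z-\theta_k\cdot Z_k$, which is independent of $Z_k$. Then
\[
0=\theta_k\cdot\nu_k=\E\bigl[\theta_k\cdot Z_k\,\{\Phi(\lambda+\theta_k\cdot Z_k)-\Phi(\lambda)\}\bigr].
\]
As $\Phi$ is strictly increasing, this forces $\theta_k=0$. Thus $\beta\cdot\bar Z=\lambda$. The matrix $J$ therefore has no entries linking block $k$ to the other coordinates, and its $k$th diagonal block is $DI$.

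Let $h$ be a unit vector supported on block $k$. Dots denote derivatives at $s=0$ along $\nu+sh$. From $J\dot\beta=(0,h)$ we get $\dot\alpha=0$ and $\dot\theta=h/D$. By \eqref{eq:gradD}, $\dot D=0$ and $\ddot D=-1/D$. Therefore
\begin{equation}\label{eq:D2}
D(\nu+sh)^2=D^2-s^2+O(s^3).
\end{equation}
Since $|\nu+sh|^2=|\nu|^2+s^2$, the claim for $b$ follows.

Differentiating $M(\beta)=(K,\nu+sh)$ twice and using $\phi'(x)=-x\phi(x)$, we obtain
\[
J\ddot\beta=D^{-2}\,\E[\bar Z\,\lambda\phi(\lambda)(h\cdot Z)^2].
\]
Outside block $k$, the right side coincides with $D^{-2}J\beta$, by independence. Hence $\ddot\beta=\beta/D^2$ outside block $k$. As $\theta_k=0$, we get $\theta\cdot\dot\theta=0$ and $|\dot\theta|^2+\theta\cdot\ddot\theta=(1+|\theta|^2)/D^2$. Thus
\[
1+|\theta(\nu+sh)|^2=(1+|\theta|^2)(1+s^2/D^2)+O(s^3).
\]
Multiplying by \eqref{eq:D2} gives $1/a(\nu+sh)=1/a(\nu)+O(s^3)$. \qed

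\subsubsection{Proof of Lemma \ref{lem:pilot}}

If $|\bar\mu_k-\mu_k|\le\tau$ for all $k$, then $\tilde\mu\in\cB_\tau$. The unit sphere of a block has a $1/2$-net with at most $5^d$ points. By Proposition~\ref{prop:mom}(1) and a union bound, the condition fails with probability at most $N5^d\exp(-n_0\tau^2/C)$. This tends to $0$, because $N=o(n^2)$ and $n_0\tau^2\ge(d+\log n)/\delta_n$. \qed

\subsubsection{Proof of Lemma \ref{lem:lin}}

The deterministic part of the argument is the following.

\begin{prop}\label{prop:box}
There is a constant $\tau_0>0$ such that $\cB_\tau\subset\cM_R$ for all $\tau\le\tau_0$. For such $\tau$, let $\nu\in\cB_\tau$, $F\in\{a,b\}$ and
\[
T(x)=F(\nu)+\sum_k\sum_{p=1}^3\frac1{p!}\nabla_k^pF(\nu)[x_k-\nu_k,\dots,x_k-\nu_k].
\]
Then
\begin{gather}
|F(\mu)-F(\nu)|+|\nabla F(\mu)-\nabla F(\nu)|\le C\tau,\label{eq:b1}\\
|F(\mu)-T(\mu)|\le C\tau^2,\qquad|\nabla F(\mu)-\nabla T(\mu)|\le C\tau,\label{eq:b2}\\
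\|\nabla^2T(\mu)\|_F^2\le Cd,\qquad\|\nabla^3T(\mu)\|_F^2\le CNd.\label{eq:b3}
\end{gather}
\end{prop}

\begin{proof}
\emph{Derivative bounds.} We first show that, for $x\in\cM_R$ and $k\ne k'$,
\begin{equation}\label{eq:der}
|\nabla_kF(x)|\le C|x_k|^2,\qquad\|\nabla_k^2F(x)\|\le C|x_k|,\qquad\|\nabla_k\nabla_{k'}F(x)\|\le C|x_k|^2|x_{k'}|^2 .
\end{equation}
Call a block small if its norm is at most $r_0/2$. Shrinking one or two small blocks of $x$ keeps the point in $\cM_{R+1}$, where the derivatives of $F$ are bounded. If $x_k$ is small, the first two bounds follow from Lemma~\ref{lem:flat} and Taylor's formula. Otherwise they follow from Proposition~\ref{prop:map}(2).

For the third bound, suppose that both blocks are small. Let $f(y,z)$ be $\nabla_k\nabla_{k'}F$, applied to two fixed unit vectors, at the point obtained by multiplying $x_k$ by $y$ and $x_{k'}$ by $z$. The identities of Lemma~\ref{lem:flat} for one block can be differentiated with respect to the other block. Hence $f$ and $\partial_yf$ vanish at $y=0$, while $f$ and $\partial_zf$ vanish at $z=0$. It follows that
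\[
f(1,1)=\int_0^1\!\!\int_0^1(1-y)(1-z)\,\partial_y^2\partial_z^2f\,dy\,dz=O(|x_k|^2|x_{k'}|^2).
\]
If only one block is small, expand in that block alone. If neither is, use Proposition~\ref{prop:map}(2).

\emph{Inclusion.} The set $\cB_\tau$ is a product of convex sets and contains $\mu$. Put $H_1(x)=1-a(x)(b(x)-|\mu|^2)$. Then $H_1(\mu)=\es$, and $H\le H_1$ on $\cB_\tau\cap\cM$ because $|x|\le|\mu|$ there.

Follow the segment from $\mu$ to $\nu$. As long as it stays in the open set $\{x\in\cM:|\theta(x)|<R\}$, \eqref{eq:der} bounds the variation of $H_1$ by $C\sum_k|\mu_k|^2\tau\le C\tau$. For $\tau_0$ small we thus have $H\le\eta_1+C\tau_0<(1+\eta_1)/2$ on this part of the segment. This part lies in a compact set $\cM_{R'}$ with $R'<R$, so the segment never leaves the open set.

\emph{Approximation.} Let $\Delta=\mu-\nu$, so that $|\Delta_k|\le2\min(\tau,|\mu_k|)$. Integrating \eqref{eq:der} along the segment gives $|F(\mu)-F(\nu)|\le C\tau$ and $|\nabla_kF(\mu)-\nabla_kF(\nu)|\le C\tau|\mu_k|$. This proves \eqref{eq:b1}.

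Let $\Delta^k$ be equal to $\Delta$ on block $k$ and to $0$ elsewhere. The third bound in \eqref{eq:der} gives, for $0\le s\le1$,
\begin{equation}\label{eq:cross}
|\nabla_kF(\nu+s\Delta)-\nabla_kF(\nu+s\Delta^k)|\le C|\mu_k|^2\sum_{k'}|\mu_{k'}|^2|\Delta_{k'}|\le C\tau|\mu_k|^2 .
\end{equation}
Take the scalar product with $\Delta_k$, integrate in $s$ and sum over $k$:
\[
\Bigl|F(\mu)-F(\nu)-\sum_k\{F(\nu+\Delta^k)-F(\nu)\}\Bigr|\le C\tau^2 .
\]
Replacing each term of the sum by its cubic Taylor polynomial costs at most $C\sum_k|\Delta_k|^4\le C\tau^2$. Similarly, \eqref{eq:cross} with $s=1$ gives
\[
|\nabla_kF(\mu)-\nabla_kT(\mu)|\le C\tau|\mu_k|^2+C|\Delta_k|^3\le C\tau|\mu_k|^2 .
\]
This proves \eqref{eq:b2}.

Finally, the derivatives of $T$ of orders $2$ and $3$ are block diagonal, with $\|\nabla_k^2T(\mu)\|\le C|\mu_k|$ and $\|\nabla_k^3T\|\le C$. A $p$-linear form $A$ on $\R^{d_k}$ satisfies $\|A\|_F^2\le d_k^{p-1}\|A\|^2$. Summing over $k$ gives \eqref{eq:b3}.
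\end{proof}

We now condition on the pilot, on the event $\tilde\mu\in\cB_\tau$, and apply Proposition~\ref{prop:box} with $\nu=\tilde\mu$. Substituting $\xi_i-\tilde\mu=(\mu-\tilde\mu)+\zeta_i$ in the definition of $\hat F$ gives the exact identity
\[
\hat F=T(\mu)+\nabla T(\mu)\cdot\bar\zeta+\sum_{p=2}^3\frac1{p!}\,\U_p\bigl(\nabla^pT(\mu)[\zeta_{i_1},\dots,\zeta_{i_p}]\bigr).
\]
For a symmetric $p$-linear form $A$, the variables $A[\zeta_{i_1},\dots,\zeta_{i_p}]$ attached to different sets of indices are centered and uncorrelated. Hence
\[
\E_s\bigl(\U_pA[\zeta_{i_1},\dots,\zeta_{i_p}]\bigr)^2\le\binom mp^{-1}\|V\|^p\|A\|_F^2 .
\]
By \eqref{eq:b3}, the terms of orders $2$ and $3$ have second moments $O(d/n^2)$ and $O(Nd/n^3)$. Both are $o(r_n^2)$, since $d=o(\sqrt{n+N})=o(n)$. By \eqref{eq:b2}, replacing $T$ by $F$ in the first two terms costs $O(\tau^2)+O_p(\tau/\sqrt n)=o_p(r_n)$. \qed

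\subsubsection{Proof of Lemma \ref{lem:clt}}

We use the martingale method that is standard for such statistics; see \citet{cq}. Proposition~\ref{prop:mom} gives $s\asymp r_n$ and
\[
\Var(g_0\cdot\bar\zeta+a_0U)=\frac{g_0^\top Vg_0}m+\frac{2a_0^2\tr V^2}{m(m-1)}=s^2(1+o(1)).
\]
With $\zeta_{<j}=\sum_{i<j}\zeta_i$, the statistic is the sum of the martingale differences $h_j\cdot\zeta_j$, where
\[
h_j=\frac{g_0}m+\frac{2a_0}{m(m-1)}\,\zeta_{<j}.
\]
Proposition~\ref{prop:mom}(1) gives $\E_s|\zeta_{<j}|^4\le Cj^2N^2$. Therefore
\[
\sum_j\E_s(h_j\cdot\zeta_j)^4\le C\sum_j\E_s|h_j|^4\le C(n^{-3}+N^2n^{-5})=o(r_n^4).
\]
Next, $\Var(g_0^\top V\zeta_{<j})\le Cn$ and
\[
\Var(\zeta_{<j}^\top V\zeta_{<j})\le n\,\E_s(\zeta_1^\top V\zeta_1)^2+2n^2\tr V^4\le C(nN^2+n^2N).
\]
So the sum of conditional variances $\sum_jh_j^\top Vh_j$ has standard deviation at most
\[
C\bigl(n^{-3/2}+Nn^{-5/2}+\sqrt N\,n^{-2}\bigr)=o(r_n^2).
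\]
After normalization by $s$, the conditional variances thus have a sum tending to $1$ in probability, and the fourth moments have a sum tending to $0$. These two conditions imply convergence to $\mathcal N(0,1)$, by the martingale central limit theorem \citep[Corollary 3.1]{hh}. \qed

\subsubsection{Proof of Lemma \ref{lem:var}}

If $x,y$ are random vectors independent of the third group, Proposition~\ref{prop:mom}(1) gives
\[
x^\top(\hat V-V)y=O_p(|x||y|/\sqrt n),\qquad x^\top\hat Vy=O_p(|x||y|).
\]
The vectors $\bar\xi^{(q)}$, $\nabla a(\tilde\mu)$ and $\nabla b(\tilde\mu)$ are independent of that group, and their squared norms are $O_p(1+N/n)=O_p(nr_n^2)$.

Expand $\hat g^{(1)\top}\hat V\hat g^{(2)}$ bilinearly. Replace the scalars $\hat a,\hat b,\hat Q$ by $a(\mu),b(\mu),|\mu|^2$. Then replace the gradients at $\tilde\mu$ by those at $\mu$, using \eqref{eq:b1}, and finally replace $\hat V$ by $V$. Each step costs $o_p(nr_n^2)$. With $\bar\zeta^{(q)}=\bar\xi^{(q)}-\mu$, what remains is
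\[
\bigl(g+2a(\mu)\bar\zeta^{(1)}\bigr)^\top V\bigl(g+2a(\mu)\bar\zeta^{(2)}\bigr).
\]
By independence of the first two groups, this has mean $g^\top Vg\geq0$ and variance $O(r_n^2)$. As $r_n=o(nr_n^2)$ and $\hat a=a(\mu)+o_p(1)$, the lemma follows. \qed

\subsection{Proof of Theorem \ref{th:lower}}

\emph{Reduction.} Let $n'=\lceil2n/\min(K,1-K)\rceil$. From an i.i.d.\ sequence of individuals of the population, one obtains a study by drawing $n$ Bernoulli$(P)$ statuses and giving each the genotype of the next unused individual with that status. With a probability that tends to $1$ and does not depend on $u$, only the first $n'$ individuals are used. It is therefore enough to prove the bound, with $1/3$ in place of $1/4$, for randomized estimators based on $n'$ individuals of the population.

Let $\PP_\beta$ be the law of such a sample when $\PP(Y=1\mid Z)=\Phi(\beta\cdot\bar Z)$. Revealing the Gaussian latent variables can only increase the Kullback--Leibler divergence. Pinsker's inequality thus gives
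\begin{equation}\label{eq:tv}
\mathrm{TV}(\PP_\beta,\PP_{\beta'})\le\sqrt{n'}\,|\beta-\beta'|/2 .
\end{equation}
Let $\alpha_K(\theta)$ be the intercept for which the prevalence is $K$. By Proposition~\ref{prop:map}, the map $\beta\mapsto\E\Phi(\beta\cdot\bar Z)$ is $1$-Lipschitz, and its derivative in $\alpha$ is bounded below on bounded sets. Hence, on $|\theta|\le R$, the function $\alpha_K$ is $C$-Lipschitz and
\begin{equation}\label{eq:alpha}
|\alpha-\alpha_K(\theta)|\le C\,|\E\Phi(\alpha+\theta\cdot Z)-K|\qquad\text{for bounded }\alpha .
\end{equation}
Put $\bar\eta=(\eta_0+\eta_1)/2$, and let $\Lambda\ge1$ be a constant chosen below.

\emph{Case $N\ge\Lambda n$.} Here $d\le\sqrt N$ for large $n$. Let $\delta=c_1\min(1,\sqrt N/n')$ with $0<c_1\le(\eta_1-\eta_0)/4$. For $\eta\in\{\bar\eta,\bar\eta+\delta\}$, consider the prior
\[
\theta\sim\mathcal N\Bigl(0,\frac{\eta}{(1-\eta)N}I\Bigr).
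\]
Let $\Pi_\eta$ be the resulting mixture of the laws $\PP_{(\alpha_K(\theta),\theta)}$. Let $\Pi'_\eta$ be the mixture obtained with the constant intercept $\alpha_\eta=-t/\sqrt{1-\eta}$ instead.

We first compare these two mixtures. By the Gaussian Poincar\'e inequality, the prevalence $\E[\Phi(\alpha_\eta+\theta\cdot Z)\mid\theta]$ has variance at most $C/N$. Its mean is
\[
\E\,\Phi\Bigl(\frac{-t}{\sqrt{1-\eta+\eta|Z|^2/N}}\Bigr)=K+O(d/N),
\]
by a second order expansion in $|Z|^2/N-1$ and Proposition~\ref{prop:mom}(2). Moreover $|\theta|\le R$ with probability $1-O(1/N)$. By \eqref{eq:tv} and \eqref{eq:alpha},
\begin{equation}\label{eq:e1}
\mathrm{TV}(\Pi_\eta,\Pi'_\eta)\le C\sqrt{n'/N}+C/N\le C\Lambda^{-1/2}+o(1).
\end{equation}

Under $\Pi'_\eta$, the statuses are obtained by thresholding at $t$ a vector whose law given the genotypes is $\mathcal N(0,I+\eta(G-I))$. This covariance matrix is at least $(1-\eta_1)I$. For two covariance matrices $\Sigma_1,\Sigma_2$ with this lower bound, the symmetrized Kullback--Leibler divergence between the centered Gaussian laws is
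\begin{equation}\label{eq:kl}
\tfrac12\tr\bigl[\Sigma_1^{-1}(\Sigma_1-\Sigma_2)\Sigma_2^{-1}(\Sigma_1-\Sigma_2)\bigr]\le C\|\Sigma_1-\Sigma_2\|_F^2 .
\end{equation}
Now $\E\|G-I\|_F^2\le n'^2/N+Cn'd/N\le C(1+n'^2/N)$. Thus $\mathrm{TV}(\Pi'_{\bar\eta},\Pi'_{\bar\eta+\delta})\le Cc_1$, and we fix $c_1$ so that this is at most $1/10$.

By Chebyshev's inequality, the heritability $|\theta|^2/(1+|\theta|^2)$ lies within $\delta/4$ of $\eta$, and so in $[\eta_0,\eta_1]$, except with prior probability at most
\begin{equation}\label{eq:e2}
C/(N\delta^2)\le Cc_1^{-2}\Lambda^{-2}+o(1).
\end{equation}
Fix $\Lambda$ so that \eqref{eq:e1} and \eqref{eq:e2} are eventually at most $1/30$. The test which compares $\check\eta$ with $\bar\eta+\delta/2$ has two error probabilities whose sum is at least $1-\mathrm{TV}(\Pi_{\bar\eta},\Pi_{\bar\eta+\delta})\ge5/6$. Hence
\[
\sup_{u\in\cU}\PP_u(|\check\eta-\es|\ge\delta/4)\ge\frac5{12}-\frac1{30}>\frac13,
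\]
and $\delta\asymp\min(1,r_n)$.

\emph{Case $N<\Lambda n$.} Here $r_n\le C/\sqrt n$. Take two effect vectors with the same direction and with heritabilities $\bar\eta$ and $\bar\eta+c_2/\sqrt n$. Their parameters $\beta$ differ by at most $Cc_2/\sqrt n$. For $c_2$ small, \eqref{eq:tv} is at most $1/3$, and the same testing argument applies. \qed

\subsection{Proof of Theorem \ref{th:pcgc}}

Put $S_3=\sum_k\gamma_ku_k^3$ and $S_4=\sum_ku_k^4$. By the Cauchy--Schwarz inequality, $(\sum_k|u_k|^3)^2\le S_4$.

\begin{lemma}\label{lem:edge}
For $d=1$, uniformly over $|u|^2\le\eta_1$, we have $t_u=t+O(\sqrt{S_4})$, $|\mu-\phi(t)u|=O(\sqrt{S_4})$ and
\begin{align*}
|\mu|^2/\phi(t)^2&=\es+t(1-2\es/3)S_3+O(S_4),\\
\frac1N\sum_k\E[Y(Z_k^2-1)]&=\frac{\phi(t)}N\sum_k\gamma_ku_k+O(S_4+1/N).
\end{align*}
\end{lemma}

\begin{proof}
We use Lindeberg's replacement method. Let $\psi$ have bounded derivatives up to order $6$, and let $\chi\sim\mathcal N(0,\es)$. In $\E\psi(u\cdot Z)$, replace the $Z_k$ one at a time by independent standard Gaussian variables. The $k$th replacement decreases the expectation by $\gamma_ku_k^3\,\E\psi'''(R_k)/6+O(u_k^4)$, where $R_k$ is the current sum of the other terms. The same argument, one order lower, gives
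\[
\E\psi'''(R_k)=\E\psi'''(\chi)+O\Bigl(u_k^2+\sum_{k'}|u_{k'}|^3\Bigr).
\]
Hence $\E\psi(u\cdot Z)=\E\psi(\chi)+S_3\,\E\psi'''(\chi)/6+O(S_4)$.

Let $f$ be the density of $\ell$. Apply this expansion to $\psi(z)=\Phi((x-z)/\sqrt{1-\es})$ and to its first two derivatives in $x$. Uniformly in $x$,
\begin{align*}
\PP(\ell\le x)&=\Phi(x)-S_3(x^2-1)\phi(x)/6+O(S_4),\\
f(x)&=\phi(x)+S_3(x^3-3x)\phi(x)/6+O(S_4),\qquad f'(x)=-x\phi(x)+O(\sqrt{S_4}).
\end{align*}
The threshold $t_u$ is bounded, by Chebyshev's inequality. It follows that $t_u=t+(t^2-1)S_3/6+O(S_4)$, and then that
\[
f(t_u)=\phi(t)(1-tS_3/3)+O(S_4),\qquad f'(t_u)=-t\phi(t)+O(\sqrt{S_4}).
\]
The density $f_k$ of $\ell-u_kZ_k$ has bounded derivatives of every order. Since $f(x)=\E f_k(x-u_kZ_k)$, the functions $f_k,f_k'$ differ from $f,f'$ by $O(u_k^2)$. Expanding $\PP(Y=1\mid Z_k)=\int_{t_u-u_kZ_k}^\infty f_k$ in powers of $u_kZ_k$ gives
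\[
\mu_k=u_kf(t_u)-\tfrac12\gamma_ku_k^2f'(t_u)+O(|u_k|^3),\qquad\E[Y(Z_k^2-1)]=\gamma_ku_kf(t_u)+O(u_k^2).
\]
In particular $|\mu|^2=\es f(t_u)^2-S_3f(t_u)f'(t_u)+O(S_4)$. The claims follow, using $\sum_k|u_k|\le\sqrt N$ for the last one.
\end{proof}

Let $\Sigma=\E_s[ZZ^\top]$. Proposition~\ref{prop:mom}(3) gives $\|\Sigma-I\|_F\le C$. Hence
\begin{equation}\label{eq:Gamma}
\E_s\Gamma=\frac{\|\Sigma\|_F^2}N=1+\frac{2(P-K)}{K(1-K)N}\sum_k\E[Y(Z_k^2-1)]+O(1/N)=1+O(N^{-1/2}).
\end{equation}
The kernel $(Z_i\cdot Z_j)^2/N$ of the $U$-statistic $\Gamma$ has a bounded second moment. Its first projection $Z_i^\top\Sigma Z_i/N$ has variance $O(1/N)$, by Proposition~\ref{prop:mom}(2) and the boundedness of $\pi$. So $\Var\Gamma\le C/(nN)+C/n^2=o(r_n^2)$.

By \eqref{eq:pcgc} and Lemma~\ref{lem:clt}, applied with $m=n$, $g_0=2\mu/\phi(t)^2$ and $a_0=\phi(t)^{-2}$, the central limit theorem holds with
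\[
B_n=\frac{|\mu|^2}{\phi(t)^2\,\E_s\Gamma}-\es,\qquad s_n^2=\frac{4\mu^\top V\mu}{n\phi(t)^4}+\frac{2N}{c^2n^2}.
\]
Formula \eqref{eq:bias} follows from \eqref{eq:Gamma} and Lemma~\ref{lem:edge}, since $S_4\ge\eta_0^2/N$.

Suppose now that $\max_k|u_k|\to0$. Then $|\mu-\phi(t)u|\to0$, $t_u\to t$, and $u\cdot Z$ is asymptotically Gaussian with a bounded fourth moment. The moments of a truncated bivariate Gaussian vector give
\[
\E[(u\cdot Z)^2\mid Y=1]=\es+\frac{(\es)^2t\phi(t)}K+o(1),\quad
\E[(u\cdot Z)^2\mid Y=0]=\es-\frac{(\es)^2t\phi(t)}{1-K}+o(1).
\]
We insert these values in
\[
u^\top Vu=\omega(1-P)\,\E[(u\cdot Z)^2\mid Y=1]+\omega P\,\E[(u\cdot Z)^2\mid Y=0]-(u\cdot\mu)^2
\]
and obtain $s_n^2=v_n(\es)+o(1/n)$. Finally, apply \eqref{eq:b1} with $\nu=0$ and with $\max_k|\mu_k|$ in place of $\tau$. Together with Lemma~\ref{lem:flat}, it shows that $a(\mu)\to\phi(t)^{-2}$ and $|\nabla a(\mu)|+|\nabla b(\mu)|\to0$. Thus $|g-2\mu/\phi(t)^2|\to0$, and $\sigma_n/s_n\to1$. \qed

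\subsection{Proof of Theorem \ref{th:orig}}

Constants may now depend on $\es$. Let $\rho=\sqrt N/n+1/\sqrt N$, and note that $n^{-1/2}\le\rho$. In the proof of the first statement, $\rho\to0$. We set $W_i=0$ for individuals who are not selected. Put
\[
x_k=\frac1n\sum_iX_{ik},\qquad z_k=\frac1n\sum_i(X_{ik}^2-1),\qquad s_k^2=1+z_k-x_k^2,
\]
so that $Z_{ik}=(X_{ik}-x_k)/s_k$. All the $L^p$ norms of $x_k$, $z_k$ and $s_k^2-1$ are $O(n^{-1/2})$. The $k$th columns satisfy $X_{\cdot k}=x_k\mathbf 1+s_kZ_{\cdot k}$ with $Z_{\cdot k}\perp\mathbf 1$. Hence
\begin{equation}\label{eq:col}
|Z_{\cdot k}-X_{\cdot k}|^2\le nx_k^2+n(1-s_k^2)^2,\qquad\E|Z_{\cdot k}-X_{\cdot k}|^4\le C .
\end{equation}

\subsubsection{Reduction to independent individuals}

Let $\PP^\circ$ be the law obtained when the liabilities are $Xu+e$ instead of $Zu+e$. The estimator remains the same function of $(A,Y,\epsilon)$. Given $(A,u)$, the two laws of $\ell$ are Gaussian with the same covariance matrix. Their means differ by $(Z-X)u$, and $\E|(Z-X)u|^2\le C$ by \eqref{eq:col}. Their likelihood ratio has second moment $\exp(|(Z-X)u|^2/(1-\es))$. By the Cauchy--Schwarz inequality, for every event $E$ and every $y>0$,
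\[
\PP(E)\le C/y^2+e^{Cy^2}\,\PP^\circ(E)^{1/2}.
\]
It is therefore enough to prove the first statement under $\PP^\circ$.

We have $|u|^2-\es=O_p(N^{-1/2})$ and $\sum_ku_k^4=O_p(1/N)$. We may thus condition on $u$ and assume that these two bounds are deterministic. The individuals are then i.i.d., and we write $(X,Y,W,\epsilon)$ for one of them.

Dividing the liability by its standard deviation and applying Lemma~\ref{lem:edge} gives
\[
\PP^\circ(Y=1)=K+O(N^{-1/2}),\qquad|\E[YX]|^2=\phi(t)^2\es+O(N^{-1/2}).
\]
Indeed the threshold differs by $O(N^{-1/2})$ from the one in that lemma, and $M$ is $1$-Lipschitz. Moreover $\E[W\mid X,Y]=\sqrt{(1-P)/P}\,(Y-K)/(1-K)$. With $\nu=\E[WX]$, we deduce that
\begin{equation}\label{eq:means}
\E W=O(N^{-1/2}),\qquad\E\epsilon=\frac KP+O(N^{-1/2}),\qquad|\nu|^2=c\,\frac{K^2}{P^2}\,\es+O(N^{-1/2}).
\end{equation}

\subsubsection{The denominator}

Let $G^\circ_{ij}=X_i\cdot X_j/N$. The kernel $N\epsilon_i\epsilon_j(G^\circ_{ij})^2$ has a bounded second moment. By Proposition~\ref{prop:mom}(3), its mean is $\|\E[\epsilon XX^\top]\|_F^2/N=K^2/P^2+O(N^{-1/2})$. Its average over $i\neq j$ is therefore $K^2/P^2+O_p(\rho)$.

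The variables $Z_{1k}Z_{2k}-X_{1k}X_{2k}$ are independent over $k$. By exchangeability, their means are at most $1/(n-1)$ in absolute value, and their second moments are at most
\[
\frac{\E\bigl[|Z_{\cdot k}-X_{\cdot k}|^2(|Z_{\cdot k}|+|X_{\cdot k}|)^2\bigr]}{n(n-1)}\le\frac Cn .
\]
Hence
\begin{equation}\label{eq:GG}
\E(G_{12}-G^\circ_{12})^2\le C/n^2+C/(nN),
\end{equation}
and $Nn^{-2}\sum_{i\ne j}(G_{ij}-G^\circ_{ij})^2=O_p(\rho^2)$. The triangle inequality for the Frobenius norm now gives
\begin{equation}\label{eq:den}
\frac N{n^2}\sum_{i\ne j}\epsilon_i\epsilon_jG_{ij}^2=\frac{K^2}{P^2}+O_p(\rho).
\end{equation}

\subsubsection{The numerator}

Let $q_k=n^{-2}\sum_{i\ne j}W_iW_jX_{ik}X_{jk}$, and define $\tilde q_k$ in the same way from the variables $X_{ik}-x_k$. Then
\[
\frac N{n^2}\sum_{i\ne j}W_iW_jG_{ij}=\sum_k\frac{\tilde q_k}{s_k^2}.
\]
In this proof let $\zeta_i=W_iX_i-\nu$. Its covariance matrix is bounded, so the variance formula in the proof of Lemma~\ref{lem:clt} gives $\sum_kq_k=|\nu|^2+O_p(\rho)$. By \eqref{eq:means} and \eqref{eq:den}, it remains to show that
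\begin{equation}\label{eq:goal}
\sum_k(\tilde q_k/s_k^2-q_k)=O_p(\rho).
\end{equation}

\emph{Centering.} Let $\bar W$, $y_k$ and $y_k'$ be the averages over $i$ of $W_i$, $W_iX_{ik}$ and $W_i^2X_{ik}$. Then
\[
\tilde q_k-q_k=-2\bar Wx_ky_k+\frac{2x_ky_k'}n+x_k^2\Bigl(\bar W^2-\frac1{n^2}\sum_iW_i^2\Bigr).
\]
In every $L^p$, the norm of $\bar W$ is $O(N^{-1/2}+n^{-1/2})$. The norms of the $y_k$ and of the $y_k'$ have sums $O(\sqrt N+N/\sqrt n)$, because $\E[WX]$ and $\E[W^2X]$ are bounded vectors. So the $L^2$ norms of the last two terms have sum $O(\rho)$, and
\begin{equation}\label{eq:qq}
\sum_k\|\tilde q_k-q_k\|_{L^2}\le C(\rho+Nn^{-3/2})\le C\rho\sqrt n .
\end{equation}
For the first term we use
\[
\sum_kx_ky_k=\frac Nn\bar W+\frac1{n^2}\sum_iW_i(|X_i|^2-N)+\frac1{n^2}\sum_{i\ne j}W_jX_i\cdot X_j=\frac Nn\bar W+O_p(\rho).
\]
Here the second term has $L^1$ norm $O(\sqrt N/n)$, and the third is centered with variance $O(1/n+N/n^2)$. Since $N\bar W^2/n=O_p(\rho^2)$, we conclude that $\sum_k(\tilde q_k-q_k)=O_p(\rho)$.

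\emph{Scaling.} With probability $1-O(N/n^2)$, all the $s_k^2$ exceed $1/2$. On this event,
\[
|s_k^{-2}-1+z_k|\le x_k^2+2(s_k^2-1)^2,
\]
and the right side has $L^2$ norm $O(1/n)$. Also $\|q_k\|_{L^2}\le C(\nu_k^2+1/n)$. With \eqref{eq:qq}, this gives
\[
\sum_k\tilde q_k/s_k^2=\sum_k\tilde q_k-\sum_kz_kq_k+O_p(\rho).
\]
To bound $\sum_kz_kq_k$, write
\[
q_k=(1-1/n)\bigl(\nu_k^2+2\nu_k(y_k-\nu_k)\bigr)+n^{-2}\sum_{i\ne j}\zeta_{ik}\zeta_{jk}.
\]
The first part contributes $O_p(n^{-1/2}+\sqrt N/n)$. The second contributes
\[
n^{-3}\sum_{h=1}^n\sum_{i\ne j}\sum_k(X_{hk}^2-1)\zeta_{ik}\zeta_{jk}.
\]
For $h\notin\{i,j\}$, the inner sum is centered in each of its three arguments. Its second moment is at most $CN$, because the coordinates of $X_h$ are independent. These terms contribute $O_p(\sqrt N\,n^{-3/2})$.

The terms with $h\in\{i,j\}$ add up to $2n^{-3}\sum_iw_i\cdot\sum_{j\ne i}\zeta_j$, where $w_{ik}=(X_{ik}^2-1)\zeta_{ik}$. Since $\E|w_i|^2\le CN$, each of the $n$ summands has second moment at most $CnN$. The contribution is again $O_p(\sqrt N\,n^{-3/2})$. This proves \eqref{eq:goal} and the first statement.

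\subsubsection{Necessity of $N=o(n^2)$}

With Gaussian effects, the law of $\ell$ given $A$ is $\mathcal N(0,I+\es(G-I))$. By \eqref{eq:GG}, $\E G_{12}^2\le C/N+C/n^2$. By \eqref{eq:col}, $\E Z_{1k}^4\le C$. Moreover $\E Z_{1k}^2=\PP(s_k>0)=1-O(n^{-2})$, so that $\E(G_{11}-1)^2\le C/N+C/n^4$. Thus
\[
\E\|G-I\|_F^2\le C(1+n^2/N).
\]
Take a subsequence along which $n^2/N$ is bounded. By \eqref{eq:kl}, the Kullback--Leibler divergence $\mathrm{KL}$ between the laws of $(A,\ell)$ at two values of $\es$ is bounded along it. The data are generated from $(A,\ell)$ in a way that does not involve $\es$. The two error probabilities of any test have sum at least $e^{-\mathrm{KL}}/2$ \citep[Lemma 2.6]{tsybakov}. No estimator can therefore be consistent at both values. \qed

\appendix
\section{Appendix}

By independence of the blocks, Assumption~\ref{A1} holds for the whole vector $Z$. In particular $\E|v\cdot\bar Z|^p\le C_p|v|^p$ for every $p$, with $C_p$ independent of the dimension.

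\subsection{Proof of Proposition \ref{prop:map}}

All the derivatives of $\Phi$ are bounded. By H\"older's inequality, $M$ and $\beta\mapsto\E\phi(\beta\cdot\bar Z)$ are therefore smooth, and their derivatives of each order have operator norms bounded independently of $\beta$ and $N$. Since $\E[\bar Z\bar Z^\top]=I$ and $0<\phi<1$, we have $0\prec J\preceq I$. Thus $M$ is strictly monotone, hence injective. By the inverse function theorem it is a diffeomorphism onto an open set.

(1) Let $|\beta|\le R$, $|v|=1$ and $x>0$. The Cauchy--Schwarz and Chebyshev inequalities give
\[
v^\top Jv\ge\phi(x)\,\E\bigl[(v\cdot\bar Z)^2\mathbf 1_{\{|\beta\cdot\bar Z|\le x\}}\bigr]\ge\phi(x)\bigl(1-\sqrt{C_4}\,R/x\bigr).
\]
Take $x=2\sqrt{C_4}\,R$.

(2) On $\cM_R$ we have $K=\PP(\theta\cdot Z+e_0>-\alpha)$, with $e_0$ an independent standard Gaussian variable. Chebyshev's inequality gives $\alpha^2\le(1+R^2)/\min(K,1-K)$. So $\cM_R$ is the continuous image of a compact set. By (1), $J^{-1}$ is bounded on it. So is $1/D$, since $D$ is the first diagonal entry of $J$.

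Differentiating $M(\beta(\nu))=(K,\nu)$ once bounds $\nabla\beta$. Differentiating it $p\ge2$ times expresses $J\,\nabla^p\beta$ as a sum of derivatives of $M$ applied to derivatives of $\beta$ of order less than $p$. The number of terms depends only on $p$. By induction, the derivatives of $\beta$ are bounded. The bounds for $D$, $a$ and $b$ follow from the chain rule and $|\nu|\le1$.

(3) Let $C'$ bound $\|\nabla\theta\|$ on $\cM_{R+1}$, and let $r_0=1/(2C')$. Consider a segment of length at most $r_0$ starting in $\cM_R$. As long as it stays in the open set $\{\nu\in\cM:|\theta(\nu)|<R+1\}$, it stays in the compact subset $\cM_{R+1/2}$. Hence it never leaves that open set. \qed

\subsection{Proof of Proposition \ref{prop:mom}}

(1) Since $W$ and $\pi$ are bounded, $\E_s|v\cdot\xi_1|^p\le C^p\,\E|v\cdot Z|^p$ for all $p\ge1$. For centered variables, the moment and Laplace transform characterizations of sub-Gaussianity are equivalent \citep[Proposition 2.5.2]{vershynin}. This gives the first claim and $V\preceq CI$.

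For a unit vector $v$,
\[
v^\top Vv\ge\E_s\Var(v\cdot\xi_1\mid Y_1)\ge\frac1C\,\E\Var(v\cdot Z\mid Y)=\frac1C\Bigl(1-\frac{(v\cdot\mu)^2}{K(1-K)}\Bigr).
\]
Let $p(Z)=\Phi(\beta(\mu)\cdot\bar Z)$. Then
\[
(v\cdot\mu)^2\le\Var p(Z)=K(1-K)-\E[p(Z)(1-p(Z))].
\]
The last expectation is at least $1/C$, because $|\beta(\mu)|\le C$. Hence $V\succeq I/C$.

(2) We have $Z^\top AZ=\sum_kZ_k^\top A_{kk}Z_k+2\sum_{k<k'}Z_k^\top A_{kk'}Z_{k'}$, and the terms are uncorrelated. The variance of $Z_k^\top A_{kk'}Z_{k'}$ is $\|A_{kk'}\|_F^2$. By Minkowski's inequality, the $L^2$ norm of $Z_k^\top A_{kk}Z_k$ is at most $C$ times the sum of the absolute eigenvalues of $A_{kk}$, hence at most $C\sqrt d\,\|A_{kk}\|_F$.

(3) With $A=\E[wZZ^\top]-\E[w]I$, item (2) gives
\[
\|A\|_F^2=\E[w(Z^\top AZ-\tr A)]\le C\sqrt d\,\|A\|_F .
\]

(4) We have $V=\omega\,\E[\pi(Y)W^2ZZ^\top]-\mu\mu^\top$ and $\E[\pi(Y)W^2]=1$. By (3), $\|V-\omega I\|_F\le C\sqrt d$. The claim follows since $d\le N$. \qed

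\end{document}
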